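\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title[Binary collision processes and toric varieties]
{On the spectral gap of binary collision processes and the smoothness of toric varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study binary collision processes given by simple averages, with a finite single-site space, any number of conservation laws and a homogeneous product reversible measure. We assume that the dynamics is irreducible once the conserved quantities are fixed. We prove that the spectral gap on the complete graph is bounded below, uniformly in the number $N$ of sites and in the conserved quantities, if and only if the projective toric variety defined by the conservation law is smooth. Otherwise the worst gap is $O(1/N)$. In both cases we compute the limit of the gap at every interior density from the linearized Boltzmann operator. We also prove, for arbitrary single-site spaces, a comparison between the $d$-dimensional lattice and the complete graph. It is sharp up to constants for $d\ge3$, provided that the conserved quantity at one site has finite nonzero variance. It follows that, for $d\ge2$, a finite irreducible model has a uniformly diffusive gap exactly when its toric variety is smooth.
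\end{abstract}

\maketitle

\section{Introduction}

Many proofs of hydrodynamic limits use the fact that, in a box of side $L$ and for fixed conserved quantities, the spectral gap is at least of order $L^{-2}$ (see \cite{KL}). For binary collision processes, Sasada \cite{S} derived this estimate from one in which neither the lattice nor the collision rates appear: the process given by simple averages on the complete graph should have a uniformly positive gap. As observed in \cite[Remark 2.4]{S}, this is a property of the triplet $(X,\xi,\mu)$ formed by the single-site space, the conservation law and the reversible measure. A uniform gap on the complete graph is also a main hypothesis in the work of Bannai and Sasada \cite{BS} on nongradient models with finite $X$.

It is therefore natural to ask which triplets have this property. Sufficient conditions come from recursions \cite{LY,CCL03} and from Caputo's reduction to three sites \cite{Ca08}. Precise results are known for exchange models whose generator preserves polynomials \cite{KQS,CQS}. In this paper we answer the question for every finite $X$. The answer does not depend on $\mu$, and it can be read off at the vertices of the convex hull of $\xi(X)$. We also sharpen the comparison theorem of \cite{S}, which gives the corresponding answer on the lattice for $d\ge2$.

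Let $X$ be a set of $q$ elements, $\mu$ a probability measure on $X$ with full support, and $\xi$ a nonconstant map from $X$ to a real vector space. The differences $\xi(a)-\xi(b)$ generate a free abelian group of some rank $m\ge1$. Without changing the process, we may and do assume that $\xi(X)\subset\Z^m$ and that this group is $\Z^m$. Put
\[
\Omega_{N,\omega}=\Big\{\eta\in X^N;\ \sum_{i=1}^N\xi(\eta_i)=\omega\Big\},\qquad
\Theta_N=\{\omega;\ \Omega_{N,\omega}\neq\emptyset\},
\]
and let $\nu=\nu_{N,\omega}$ be $\mu^N$ conditioned on $\Omega_{N,\omega}$. For a pair $b=\{i,j\}$, set $D_bf=D_{i,j}f=\nu[f\,|\,\eta_l,\ l\notin b]-f$. The process given by simple averages has generator and Dirichlet form
\[
\mathcal L^*=\frac1N\sum_{i<j}D_{i,j},\qquad
\E^*(f)=\frac1N\sum_{i<j}\nu((D_{i,j}f)^2).
\]
Its spectral gap is $\la^*(N,\omega)=\inf_f\E^*(f)/\Var_\nu(f)$, where $f$ is nonconstant and $\inf\emptyset=+\infty$. We write $\la^*(N)=\inf_{\omega\in\Theta_N}\la^*(N,\omega)$.

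We call the triplet \emph{irreducible} if $\la^*(N)>0$ for every $N\ge2$, that is, if any two elements of the same $\Omega_{N,\omega}$ are joined by binary collisions. This is the counterpart of the irreducibly quantified condition of \cite{BS}. It is clearly necessary for a uniform gap.

Let $P$ be the convex hull of $\xi(X)$. For a vertex $v$ of $P$, let $S_v\subset\Z^m$ be the additive semigroup generated by the vectors $\xi(a)-v$, $a\in X$. An \emph{atom} is a nonzero element of $S_v$ which is not the sum of two nonzero elements. Some linear functional is positive on $S_v\setminus\{0\}$, so the atoms generate $S_v$. There are at least $m$ of them, and all have the form $\xi(a)-v$. We call the triplet \emph{smooth} if $S_v$ has exactly $m$ atoms for every vertex $v$, and \emph{singular} otherwise. Smoothness means that the projective toric variety of the point set $\xi(X)$ is nonsingular (see \cite{CLS}). For $m=1$, it says that the two smallest values of $\xi$ differ by one, and so do the two largest.

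\begin{theorem}\label{thm:main}
Let $X$ be finite and $(X,\xi,\mu)$ irreducible. Then
\[
\inf_{N\ge2}\ \inf_{\omega\in\Theta_N}\la^*(N,\omega)>0
\]
if and only if the triplet is smooth. If it is singular, then $\la^*(N)\le C/N$ for some $C<\infty$ and all $N\ge2$.
\end{theorem}

The positive part follows from a formula for the limit of the gap. For $\rho$ in the interior $P^\circ$ of $P$, let $M_\rho$ be the unique probability measure of the form $M_\rho(a)=Z^{-1}\mu(a)e^{\beta\cdot\xi(a)}$ with $M_\rho(\xi)=\rho$. Let $D$ be the operator on functions on $X^2$ which acts as $D_{1,2}$ on each $\Omega_{2,\omega}$, and write $(h\oplus h)(a,b)=h(a)+h(b)$. The gap of the Boltzmann operator linearized at $M_\rho$ is
\begin{equation}\label{eq:B}
\la^B(\rho)=\inf_h\ \tfrac12\,(M_\rho\otimes M_\rho)\big((D(h\oplus h))^2\big).
\end{equation}
Here $h$ runs over the unit vectors of $L^2(M_\rho)$ orthogonal to $1$ and to the components of $\xi$. The function $\la^B$ is continuous on $P^\circ$. For $\rho\in\partial P$, we define $\la^B(\rho)$ as the lower limit of $\la^B(\rho')$ as $\rho'\to\rho$ within $P^\circ$.

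\begin{theorem}\label{thm:limit}
Let $X$ be finite and $(X,\xi,\mu)$ irreducible. Suppose that $\omega_N\in\Theta_N$ and $\omega_N/N\to\rho\in P$, along any sequence $N\to\infty$. Then
\begin{equation}\label{eq:liminf}
\liminf\la^*(N,\omega_N)\ge\min\{\tfrac12,\la^B(\rho)\}.
\end{equation}
If $\rho\in P^\circ$, the right-hand side is positive and $\la^*(N,\omega_N)$ converges to it. In particular,
\begin{equation}\label{eq:worst}
\lim_{N\to\infty}\la^*(N)=\min\Big\{\frac12,\ \inf_{\rho\in P^\circ}\la^B(\rho)\Big\}.
\end{equation}
\end{theorem}

Now let $\La_L=\{1,\dots,L\}^d$, let $\mathbb B_L$ be its set of unordered nearest-neighbor bonds, and put $N=L^d$. The local process has generator $\sum_{e\in\mathbb B_L}D_e$ and Dirichlet form $\E^{loc}(f)=\sum_{e\in\mathbb B_L}\nu((D_ef)^2)$. We denote its gap by $\la^{*,loc}(L,\omega)$, and the infimum over $\omega\in\Theta_N$ by $\la^{*,loc}(L)$. Put
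\[
\la^{rw}(L)=1-\cos\frac\pi L,\qquad
r_1(L)=L,\quad r_2(L)=\log L,\quad r_d(L)=1\ \ (d\ge3).
\]

\begin{theorem}\label{thm:lattice}
Let $X$ be finite, $(X,\xi,\mu)$ irreducible and $d\ge1$. There is $C<\infty$ such that the following holds for all $L\ge4$. If the triplet is smooth, then
\[
1-\frac{Cr_d(L)}{L^2}\le\frac{\la^{*,loc}(L)}{\la^{rw}(L)}\le1 .
\]
If it is singular, then
\[
\la^{*,loc}(L)\le\frac{C}{L^d\,r_d(L)} .
\]
In both cases $\la^{*,loc}(L,\omega_L)/\la^{rw}(L)\to1$ whenever $\omega_L/L^d$ converges to a point of $P^\circ$. In particular, for $d\ge2$, $\inf_LL^2\la^{*,loc}(L)>0$ if and only if the triplet is smooth.
\end{theorem}

The main idea is to write a symmetric function $f$ as a polynomial $F$ in the Bargmann--Fock space. The condition $\nu(f)=0$ then says that $F$ vanishes on the cone $Y$ over the toric variety. The Dirichlet form is bounded below by a Gaussian integral of $|F|^2$ against an explicit potential, which is large away from $Y$ and negative near $Y$. On each complex disc normal to $Y$, the zero of $F$ at the center more than compensates for the negative part, and the gain is the Boltzmann gap. No induction on $N$ is needed, and the boundary of $P$ is treated in the same way as its interior.

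Several ingredients are classical. The Fock representation goes back to Bargmann \cite{Ba} and, for reaction processes, to Doi \cite{Do}. The link between irreducibility and generators of toric ideals is due to Diaconis and Sturmfels \cite{DS}. Polynomial ideals are used in \cite{AG} to describe ground states of frustration-free ferromagnets. Tubular neighborhoods in Fock space are familiar from interpolation theory \cite{OSV}. The upper bound of an $N$-particle gap by the Boltzmann gap was used for the Kac model in \cite{CCL14}. To our knowledge, the smoothness criterion and the lower bound \eqref{eq:liminf} are new.

Theorems \ref{thm:limit} and \ref{thm:main} are proved in the next two subsections. In Section 2 we compare the lattice with the complete graph for general $X$, deduce Theorem \ref{thm:lattice}, and treat collisions other than simple averages. Section 3 contains examples. Throughout, $c$ and $C$ denote positive constants which do not depend on $N$, $L$ or the test function.

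\subsection{Proof of Theorem \ref{thm:limit}}

Let $\pi_b$ be the operator which exchanges the two coordinates in $b$. Since $\pi_bf-f=D_bf-\pi_bD_bf$, we have, as in \cite[Lemma 1.2]{S},
\begin{equation}\label{eq:swap}
\nu((\pi_bf-f)^2)\le4\nu((D_bf)^2).
\end{equation}
We use the theorem of Caputo, Liggett and Richthammer \cite{CLR}. Let $G$ be a connected graph on $N$ vertices whose Laplacian has first nonzero eigenvalue $\la_1(G)$. Then, in every unitary representation of the symmetric group, $\sum_{e\in G}(1-\pi_e)\ge\la_1(G)$ on the orthogonal complement of the invariant vectors. If $u$ is the average of $f$ over all permutations of the sites, \eqref{eq:swap} gives
\begin{equation}\label{eq:CLR}
\sum_{e\in G}\nu((D_ef)^2)\ge\tfrac12\la_1(G)\,\nu((f-u)^2).
\end{equation}
Define $\la^{sym}(N,\omega)$ like $\la^*(N,\omega)$, using only symmetric functions.

\begin{lemma}\label{lem:sym}
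We have $\la^*(N,\omega)\ge\min\{\frac12,\la^{sym}(N,\omega)\}$. Equality holds if $\xi(\eta_1)$ is not $\nu$-a.s.\ constant.
\end{lemma}
\begin{proof}
The symmetric functions and their orthogonal complement are invariant under $\mathcal L^*$. On the complement, $-\mathcal L^*\ge\frac12$ by \eqref{eq:CLR}, since $\la_1=N$ for the complete graph. From $D_{i,j}\xi(\eta_i)=\frac12(\xi(\eta_j)-\xi(\eta_i))$ we see that each nonzero component of $\xi(\eta_1)-\xi(\eta_2)$ is an eigenfunction of $-\mathcal L^*$ with eigenvalue $\frac12$.
\end{proof}

Put $k=q-m-1$. If $k=0$, then $\omega$ determines the number of sites in each state. In this case $\la^{sym}=\la^B=+\infty$, the triplet is smooth, and Theorems \ref{thm:main} and \ref{thm:limit} follow from the lemma. From now on $k\ge1$.

For polynomials on $\C^X$, let $\|F\|^2=\int|F|^2d\gamma$, where $d\gamma=\pi^{-q}e^{-|z|^2}dz$. The monomials are orthogonal, $\|z^n\|^2=\prod_an_a!$, and $\partial_a$ is the adjoint of multiplication by $z_a$. With a symmetric function $f:X^N\to\C$ we associate
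\begin{equation}\label{eq:F}
F(z)=\frac1{N!}\sum_{\eta\in X^N}f(\eta)\prod_{i=1}^N\sqrt{\mu(\eta_i)}\,z_{\eta_i}.
\end{equation}
This is a bijection onto the homogeneous polynomials of degree $N$. Let $(g_j)$ be a real orthonormal basis of the space of symmetric functions in $L^2(\mu^2)$ which have mean zero on each $\Omega_{2,\omega}$. Set
\[
Q_j(z)=\sum_{a,b\in X}g_j(a,b)\sqrt{\mu(a)\mu(b)}\,z_az_b,\qquad Q=(Q_j)_j,
\]
\[
V(z)=|Q(z)|^2-\sum_{j,a}|\partial_aQ_j(z)|^2 .
\]
The last sum is the squared Hilbert--Schmidt norm of the differential $dQ_z$. It is at most $C_0|z|^2$ for a constant $C_0$. Finally, let $Y$ be the closure of
\[
Y^\circ=\big\{\big(\sqrt{\mu(a)}\,s\,t^{\xi(a)}\big)_{a\in X};\ s\in\C^*,\ t\in(\C^*)^m\big\}.
\]
It is an irreducible algebraic cone in $\C^X$ of dimension $m+1$ and codimension $k$.

\begin{lemma}\label{lem:fock}
Let $N\ge2$, and let $f$ and $F$ be related by \eqref{eq:F}. Then
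\begin{equation}\label{eq:norms}
\|F\|^2=\frac{\mu^N(|f|^2)}{N!},\qquad
\sum_j\|Q_j(\partial)F\|^2=\frac{\mu^N(|D_{1,2}f|^2)}{(N-2)!},
\end{equation}
\begin{equation}\label{eq:wick}
\sum_j\|Q_j(\partial)F\|^2\ge\int V|F|^2d\gamma .
\end{equation}
Moreover, $F$ vanishes on $Y$ if and only if $f$ has mean zero on every $\Omega_{N,\omega}$.
\end{lemma}
\begin{proof}
The first identity follows by collecting equal monomials. By differentiation, $Q_j(\partial)F$ is the polynomial associated with the function $\sum_{a,b}\mu(a)\mu(b)g_j(a,b)f(a,b,\cdot)$ on $X^{N-2}$. Parseval's identity in the first two variables gives the second identity.

For a real homogeneous polynomial $H$, Leibniz's rule yields the formula $\|HF\|^2=\sum_\beta\|(\partial^\beta H)(\partial)F\|^2/\beta!$ (cf.\ \cite{NS}). Apply it to $Q_j$ and to each $\partial_aQ_j$, and use $\sum_a\|\partial_aQ_j\|^2=2\|Q_j\|^2$. The result is
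\[
\|Q_j(\partial)F\|^2=\|Q_jF\|^2-\sum_a\|(\partial_aQ_j)F\|^2+\|Q_j\|^2\|F\|^2,
\]
which implies \eqref{eq:wick}. The last assertion holds because, on $Y^\circ$,
\[
F=\frac{s^N}{N!}\sum_\omega t^\omega\mu^N(f1_{\Omega_{N,\omega}}).\qedhere
\]
\end{proof}

For $z\neq0$, let $\mm(z)=|z|^{-2}\sum_a|z_a|^2\xi(a)\in P$. For $y\in Y\setminus\{0\}$, let $\sigma(y)$ be the $k$-th largest eigenvalue of $|y|^{-2}dQ_y^*dQ_y$. Both functions are continuous and invariant under dilations.

\begin{lemma}\label{lem:geom}
Assume that the triplet is irreducible.
\begin{enumerate}
\item[(i)] $Y$ is the zero set of $Q$. A point $y\in Y\setminus\{0\}$ is nonsingular if and only if $\sigma(y)>0$, and then $T_yY=\ker dQ_y$.
\item[(ii)] We have $\sigma(y)\ge2\la^B(\mm(y))$ on $Y\setminus\{0\}$, with equality on $Y^\circ$. Also $\mm(Y^\circ)=P^\circ$, and $\la^B>0$ on $P^\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}
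Each $Q_j$ vanishes on $Y$ by Lemma \ref{lem:fock}. Let $F$ be homogeneous of degree $N\ge2$, vanishing on $Y$, and orthogonal to the ideal generated by the $Q_j$. Then $Q_j(\partial)F=0$ for all $j$. So the corresponding $f$ has zero Dirichlet form and mean zero on each $\Omega_{N,\omega}$, and irreducibility gives $f=0$. Hence the $Q_j$ generate the ideal of $Y$ in all degrees $\ge2$. It follows that $Y=\{Q=0\}$ and that $\ker dQ_y$ is the Zariski tangent space at $y\ne0$. (A linear form in the ideal is first multiplied by a coordinate which does not vanish at the point considered.) This space has dimension at least $m+1$, with equality exactly at the nonsingular points. This proves (i).

Write $\hat z(a)=z_a/\sqrt{\mu(a)}$. Then $Q_j(z)=\mu^2(g_j\,\hat z\otimes\hat z)$. Let $y\in Y^\circ$ with $|y|=1$. The measure $a\mapsto|y_a|^2$ equals $M_\rho$ with $\rho=\mm(y)$, and every $\rho\in P^\circ$ arises in this way. The function $\hat y\otimes\hat y$ depends only on $\xi(a)+\xi(b)$, so multiplication by it commutes with $D$. For $w_a=y_ah(a)$ we obtain
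\[
|w|^2=M_\rho(|h|^2),\qquad
|dQ_yw|^2=(M_\rho\otimes M_\rho)\big(|D(h\oplus h)|^2\big).
\]
The last form vanishes on the $(m+1)$-dimensional space of affine functions of $\xi$. Hence $\sigma(y)=2\la^B(\rho)$. The inequality on $Y\setminus\{0\}$ follows because $Y^\circ$ is dense. Finally, the torus acts on $Y$ by automorphisms and is transitive on the dense subset $Y^\circ$. So all points of $Y^\circ$ are nonsingular, and $\la^B>0$ on $P^\circ$.
\end{proof}

The next lemma is the estimate on one normal disc.

\begin{lemma}\label{lem:disc}
Given $a,b,\epsilon>0$, the following holds for all sufficiently large $R$. If $A$ is a Hermitian $k\times k$ matrix with $A\ge a$ and $\tr A\le b$, and $G$ is a polynomial on $\C^k$ with $G(0)=0$, then
\[
\int_{|w|<R}\big(\langle Aw,w\rangle-\tr A-a+\epsilon\big)|G(w)|^2e^{-|w|^2}dw\ge0 .
\]
\end{lemma}
\begin{proof}
We may assume that $A$ is diagonal, with entries $a_i\ge a$. The weight then depends only on $|w_1|,\dots,|w_k|$, so it suffices to treat a monomial $G=w^\beta$ of degree $p\ge1$. Normalize $|w^\beta|^2e^{-|w|^2}dw$ to a probability measure on the ball. The vector $(|w_i|^2/|w|^2)_i$ has the Dirichlet law with parameters $\beta_i+1$ and is independent of $|w|^2$. The variable $|w|^2$ has the Gamma law with shape $p+k$, conditioned to be less than $R^2$. Its mean $t_R(p)$ is increasing in $p$ and tends to $p+k$ as $R\to\infty$. The mean of $\langle Aw,w\rangle$ is
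\[
\frac{t_R(p)}{p+k}\sum_ia_i(\beta_i+1)\ \ge\ \frac{t_R(p)}{p+k}(\tr A+ap).
\]
Fix $p_0$ with $ap_0\ge a+b$. For large $R$ this mean is at least $\tr A+a-\epsilon$ whenever $p\le p_0$, and also $t_R(p_0)\ge p_0$. For $p>p_0$ the mean is then at least $a\,t_R(p)\ge ap_0\ge\tr A+a$.
\end{proof}

\begin{proposition}\label{prop:tube}
Assume that the triplet is irreducible. Let $\rho\in P$ and $0<\alpha<2\la^B(\rho)$. There are $\delta,R'>0$ such that, with
\[
U=\{z;\ |z|\ge R',\ |\mm(z)-\rho|\le\delta\},
\]
every polynomial $F$ vanishing on $Y$ satisfies
\[
\int(V-\alpha|z|^2)|F|^2d\gamma\ge-(C_0+\alpha)\int_{U^c}|z|^2|F|^2d\gamma .
\]
\end{proposition}
\begin{proof}
Put $Y_t=\{y\in Y\setminus\{0\};\ |\mm(y)-\rho|\le t\}$. By Lemma \ref{lem:geom} and compactness of the unit sphere, there are $\delta,\epsilon>0$ such that $\sigma\ge\alpha+2\epsilon$ on $Y_{3\delta}$. Thus $Y$ is a complex manifold near each $y\in Y_{3\delta}$. Let $\mathcal N_y=(T_yY)^\perp$, and let $A_y$ be the restriction of $|y|^{-2}dQ_y^*dQ_y$ to this $k$-dimensional space. Since $dQ_y$ vanishes on $T_yY$,
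\begin{equation}\label{eq:A}
A_y\ge\alpha+2\epsilon,\qquad \tr A_y=|y|^{-2}\sum_{j,a}|\partial_aQ_j(y)|^2\le C_0 .
\end{equation}

\emph{Step 1: away from $Y$.} We claim that
\begin{equation}\label{eq:growth}
|Q(z)|\ge c|z|\dist(z,Y)\qquad\text{if }|\mm(z)-\rho|\le\delta .
\end{equation}
By homogeneity, let $|z|=1$. If $\dist(z,Y)\le\theta$ for a sufficiently small $\theta>0$, then a nearest point $y\in Y$ lies in $Y_{2\delta}$ and $w=z-y\in\mathcal N_y$. In this case \eqref{eq:growth} follows from $Q(z)=dQ_yw+Q(w)$ and \eqref{eq:A}. If $\dist(z,Y)\ge\theta$, it follows from compactness and $Y=\{Q=0\}$.

Now fix $R$ so large that $c^2R^2\ge C_0+\alpha$ and that Lemma \ref{lem:disc} holds with $a=\alpha+2\epsilon$ and $b=C_0$. Then
\begin{equation}\label{eq:far}
V(z)\ge\alpha|z|^2\qquad\text{if }|\mm(z)-\rho|\le\delta\text{ and }\dist(z,Y)\ge R .
\end{equation}

\emph{Step 2: the tube.} For $R'$ large, consider
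\[
\mathcal T=\{y+w;\ y\in Y_{2\delta},\ |y|\ge R'-R,\ w\in\mathcal N_y,\ |w|<R\}.
\]
After a dilation by $1/|y+w|$, the point $y$ lies in a fixed compact set of nonsingular points of $Y$, and $w$ is small. By the tubular neighborhood theorem, the representation $z=y+w$ is therefore unique. Lebesgue measure on $\mathcal T$ is $J(y,w)\,d\mathrm{vol}_Y(y)\,dw$, where $J=1+O(|w|/|y|)$, because the second fundamental form of the cone is $O(1/|y|)$ on $Y_{2\delta}$.

Since $Y$ is a cone, $y\in T_yY$, and so $|z|^2=|y|^2+|w|^2$. Using $Q(z)=dQ_yw+Q(w)$ and $dQ_z=dQ_y+dQ_w$, we obtain
\[
(V(z)-\alpha|z|^2)J(y,w)=|y|^2\big\{\langle A_yw,w\rangle-\tr A_y-\alpha+O(1/|y|)\big\},
\]
where the implied constant depends on the fixed number $R$. Choose $R'$ so large that the error term is at most $\epsilon$ in absolute value, and that $R\le\theta R'$. For each $y$, the function $w\mapsto F(y+w)$ is a polynomial on $\mathcal N_y$ vanishing at $0$. Applying Lemma \ref{lem:disc} for each $y$, we get
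\[
\int_{\mathcal T}(V-\alpha|z|^2)|F|^2d\gamma\ge0 .
\]

\emph{Step 3: conclusion.} If $z\in U$ and $\dist(z,Y)<R$, then $z\in\mathcal T$ by the nearest-point argument of Step 1. So the integrand is nonnegative on $U\setminus\mathcal T$, by \eqref{eq:far}. On the rest of the space we use $V\ge-C_0|z|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
For \eqref{eq:liminf} we may assume $\la^B(\rho)>0$. Take $\alpha$, $\delta$ and $U$ as in Proposition \ref{prop:tube}, and let $N$ be so large that $|\omega_N/N-\rho|\le\delta/2$. Let $f$ be a symmetric function on $\Omega_{N,\omega_N}$ with $\nu(f)=0$, extended by zero to $X^N$. By Lemma \ref{lem:fock}, $F$ vanishes on $Y$ and
\begin{equation}\label{eq:rayleigh}
\frac{\E^*(f)}{\nu(f^2)}=\frac1{2N}\,\frac{\sum_j\|Q_j(\partial)F\|^2}{\|F\|^2}
\ge\frac1{2N}\,\frac{\int V|F|^2d\gamma}{\|F\|^2}.
\end{equation}

The monomials $z^n$ occurring in $F$ satisfy $\sum_an_a=N$ and $\sum_an_a\xi(a)=\omega_N$. Under the probability measure $|z^n|^2d\gamma/\|z^n\|^2$, the variables $|z_a|^2$ are independent Gamma variables with shapes $n_a+1$. For large $N$, the event $U^c$ forces $\big||z_a|^2-n_a\big|\ge cN$ for some $a$, so it has probability at most $C/N$. By Schwarz's inequality, the mean of $|z|^21_{U^c}$ is at most $C\sqrt N$, while the mean of $|z|^2$ is $N+q$. The set $U$ depends only on the moduli $|z_a|$, so distinct monomials are also orthogonal for these two weights. Thus
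\[
\int_{U^c}|z|^2|F|^2d\gamma\le C\sqrt N\|F\|^2,\qquad \int|z|^2|F|^2d\gamma=(N+q)\|F\|^2 .
\]
Proposition \ref{prop:tube} and \eqref{eq:rayleigh} give $\la^{sym}(N,\omega_N)\ge\alpha/2-CN^{-1/2}$. With Lemma \ref{lem:sym}, this proves \eqref{eq:liminf}.

Next let $\rho\in P^\circ$, so that $\la^B(\rho)>0$ by Lemma \ref{lem:geom}. Let $n_a$ be the number of sites in state $a$, and put $\zeta=(n-NM_{\omega_N/N})/\sqrt N$. This vector lies in the $k$-dimensional space
\[
W=\Big\{\zeta\in\R^X;\ \sum_a\zeta_a=0,\ \sum_a\zeta_a\xi(a)=0\Big\}.
\]
Under $\nu$, the vector $n$ has the multinomial law with parameter $M_{\omega_N/N}$, conditioned to lie in a coset of the full-rank lattice $W\cap\Z^X$ of $W$. By Stirling's formula, the multinomial probabilities multiplied by $N^{(q-1)/2}$ are at most $Ce^{-c|\zeta|^2}$. For bounded $\zeta$ they are asymptotic to a constant times $\exp(-\frac12\sum_a\zeta_a^2/M_\rho(a))$. Passing to the limit in Riemann sums, $\zeta$ converges in law and in second moments to the Gaussian measure on $W$ with a density of this form. In particular, the law of $(\eta_1,\eta_2)$ tends to $M_\rho\otimes M_\rho$.

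Take a minimizer $h$ in \eqref{eq:B}, and let $f=\sum_ih(\eta_i)$. The vector $(M_\rho(a)h(a))_a$ belongs to $W$, and hence $\Var_\nu(f)/N\to M_\rho(h^2)=1$. Also
\[
\frac{\E^*(f)}N=\frac{N-1}{2N}\,\nu\big((D(h\oplus h))^2(\eta_1,\eta_2)\big)\longrightarrow\la^B(\rho).
\]
So $\limsup\la^{sym}(N,\omega_N)\le\la^B(\rho)$, and Lemma \ref{lem:sym} gives the stated limit.

For the lower bound in \eqref{eq:worst}, apply \eqref{eq:liminf} to minimizing $\omega_N$, along subsequences on which $\omega_N/N$ converges. The upper bound holds because every $\rho\in P^\circ$ is the limit of some sequence $\omega_N/N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

Suppose that the triplet is smooth. Each $\xi(b)$ is a rational convex combination of vertices of $P$. So on $Y$ a power of $z_b$ is a constant multiple of a monomial in those coordinates $z_a$ for which $\xi(a)$ is a vertex. The corresponding sets $Y\cap\{z_a\neq0\}$ therefore cover $Y\setminus\{0\}$. The coordinate ring of $Y$ is generated by the monomials $st^{\xi(b)}$. For a vertex $v=\xi(a)$, inverting $st^v$ shows that
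\[
Y\cap\{z_a\neq0\}\cong\C^*\times\operatorname{Spec}\C[S_v].
\]
The $m$ atoms of $S_v$ form a basis of $\Z^m$, so $\C[S_v]$ is a polynomial ring. Thus $Y\setminus\{0\}$ is nonsingular. By Lemma \ref{lem:geom} and compactness, $\inf\sigma>0$, and hence $\inf_{P^\circ}\la^B>0$. Now \eqref{eq:worst} and irreducibility give $\inf_N\la^*(N)>0$.

Suppose that the triplet is singular at a vertex $v$. Translating $\xi$, we assume $v=0$, and we call the site $i$ \emph{occupied} if $\xi(\eta_i)\neq0$. There are more than $m$ atoms, so they are linearly dependent over $\Z$. Hence some $\omega$ is the sum of the elements of two different multisets of atoms. For large $N$, each multiset defines a nonempty subset of $\Omega_{N,\omega}$, consisting of the configurations whose nonzero values $\xi(\eta_i)$ form that multiset. The two subsets are disjoint. Let $\mathcal A$ be one with $\nu(\mathcal A)\le\frac12$, and let $p$ be the size of its multiset. Note that $p\ge2$ and that $p$ is bounded in $N$.

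Neither $0$ nor an atom is the sum of two nonzero elements of $S_v$. So a collision which involves at most one occupied site cannot lead out of $\mathcal A$. Consequently
\[
\E^*(1_{\mathcal A})\le\frac1N\binom p2\nu(\mathcal A),\qquad
\Var_\nu(1_{\mathcal A})\ge\tfrac12\nu(\mathcal A),
\]
and $\la^*(N,\omega)\le p(p-1)/N$. For the finitely many remaining $N$, Lemma \ref{lem:sym} gives $\la^*(N)\le\frac12$. \qed

\begin{remark}
Caputo's sufficient condition $\la^*(3)>\frac13$ depends on $\mu$, while irreducibility and smoothness do not. So if his condition holds for one measure on a finite $X$, the gap is uniform in $N$ and $\omega$ for each measure with full support.
\end{remark}

\section{General setting}

We now allow $X$ to be any measurable space and $\xi:X\to\R^m$ any measurable map, as in \cite{Ca08,S}. We use only that $\nu$ is a permutation-invariant probability measure on $X^N$ concentrated on $\Omega_{N,\omega}$. The operators $D_b$ and the gaps are defined as before, in $L^2(\nu)$. The inequalities \eqref{eq:swap} and \eqref{eq:CLR} remain valid. So does Lemma \ref{lem:sym}, provided that $\xi(\eta_1)\in L^2(\nu)$ in its second assertion.

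By \cite[Theorem 2.1]{S}, $\la^{*,loc}(L,\omega)\ge c_dL^{-2}\la^*(L^d,\omega)$. This multiplies the two relaxation times. We show that for $d\ge3$ they need only be added.

\begin{theorem}\label{thm:compare}
There is a constant $C_d$, depending only on $d$, such that for all $L\ge4$, with $N=L^d$,
\begin{equation}\label{eq:lower}
\frac1{\la^{*,loc}(L,\omega)}\le\frac1{\la^{rw}(L)}+\frac{C_d\,r_d(L)}{\la^*(N,\omega)} .
\end{equation}
If $\xi(\eta_1)$ is square integrable and not $\nu$-a.s.\ constant, then also
\begin{equation}\label{eq:upper}
\la^{*,loc}(L,\omega)\le\min\{\la^{rw}(L),\ 2d\,\la^*(N,\omega)\}.
\end{equation}
In particular, under this condition and for $d\ge3$, $\la^{*,loc}(L,\omega)$ and $\min\{L^{-2},\la^*(L^d,\omega)\}$ agree up to factors depending only on $d$.
\end{theorem}

The closest earlier argument that we know is that of Liang and Zhu \cite{LZ}. For one particular quantum chain on a segment, they combine \cite{CLR}, a gap on the complete graph and a Poisson equation for two exclusion particles. Our proof also passes through functions of two particles.

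\begin{lemma}\label{lem:two}
Let $L\ge4$ and $f\in L^2(\nu)$. The average $u$ of $f$ over all permutations of $\La_L$ satisfies
\[
\E^*(u)\le C_d\,r_d(L)\,\E^{loc}(f).
\]
\end{lemma}
\begin{proof}
In this proof constants depend only on $d$, and we write $\E=\E^{loc}(f)$. The number $\beta^2=\nu((D_bu)^2)$ is the same for all pairs $b\subset\La_L$, and $\E^*(u)=\frac{N-1}2\beta^2$.

Let $\mathcal P$ be the set of all pairs. As a representation of the symmetric group, $\ell^2(\mathcal P)=V_0\oplus V_1\oplus V_2$, with inequivalent irreducible summands of dimensions $1$, $N-1$ and $N(N-3)/2$. Here $V_0$ consists of the constants, $V_1$ of the functions $h(x)+h(y)$ with $\sum_xh(x)=0$, and $V_2$ of the functions $\phi$ with $\sum_{y\ne x}\phi(\{x,y\})=0$ for all $x$.

Define $T:\ell^2(\mathcal P)\to L^2(\nu)$ by $T\phi=-\sum_b\phi(b)D_bu$. Since $u$ is symmetric, $T$ commutes with permutations. By Schur's lemma, $T^*T$ acts as a scalar $t_i\ge0$ on $V_i$. Its trace is $\binom N2\beta^2$, and so
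\[
t_1\le\tfrac12N\beta^2,\qquad t_2\le3\beta^2 .
\]
Let $g=T^*f$, that is, $g(b)=-\nu(fD_bu)=\nu(D_bf\,D_bu)$. Write $g=g_0+g_1+g_2$ with $g_i\in V_i$. The function $\sum_bD_bu$ is symmetric, so the average of $g$ does not change when $f$ is replaced by $u$. Hence $g_0=\beta^2$, and
\begin{equation}\label{eq:split}
|\mathbb B_L|\,\beta^2=\sum_{e\in\mathbb B_L}g(e)-\sum_{e\in\mathbb B_L}g_1(e)-\sum_{e\in\mathbb B_L}g_2(e).
\end{equation}
Since $|g(e)|\le\beta\,\nu((D_ef)^2)^{1/2}$, the first sum is at most $C\beta\sqrt{N\E}$. For the other two we use the following consequence of the equivariance of $T$ and \eqref{eq:swap}:
\begin{equation}\label{eq:grad}
\sum_{e\in\mathbb B_L}\|\pi_eg_i-g_i\|_{\ell^2}^2\le4t_i\,\E .
\end{equation}
For a function $h$ on $\La_L$, put $\mathcal D(h)=\sum_{\{x,y\}\in\mathbb B_L}(h(x)-h(y))^2$.

Write $g_1(\{x,y\})=h(x)+h(y)$ with $\sum_xh(x)=0$. For $i=1$, the left side of \eqref{eq:grad} is $2(N-2)\mathcal D(h)$, so $\mathcal D(h)\le2\beta^2\E$. Moreover,
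\[
\sum_{e\in\mathbb B_L}g_1(e)=\sum_x(\deg x-2d)h(x)=-\sum_\Gamma\sum_{x\in\Gamma}h(x),
\]
where $\Gamma$ runs over the $2d$ faces of $\La_L$. For $x\in\Gamma$, subtract from $h(x)$ the average of $h$ on the line through $x$ perpendicular to $\Gamma$. These averages sum to zero. Thus $|\sum_{x\in\Gamma}h(x)|$ is at most the sum of $|h(x)-h(y)|$ over the bonds perpendicular to $\Gamma$, which is at most $\sqrt{N\mathcal D(h)}$. So the second sum in \eqref{eq:split} is at most $C\beta\sqrt{N\E}$ in absolute value.

For each $x$, choose a neighbor $x^+$. Define $\phi_x(y)=g_2(\{x,y\})$ for $y\ne x$, and $\phi_x(x)=\phi_x(x^+)$. An increment of $\phi_x$ along a bond not containing $x$ is a value of $\pi_eg_2-g_2$ for that bond $e$. Along a bond $\{x,y\}$ with $y\neq x^+$, the increment is a sum of two such values, corresponding to the moves $\{x,y\}\to\{x^+,y\}\to\{x^+,x\}$. Each value is used a bounded number of times, so \eqref{eq:grad} gives
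\[
\sum_x\mathcal D(\phi_x)\le C\beta^2\E .
\]
The effective resistance between any two points of $\La_L$ is at most $Cr_d(L)$ (see \cite[Chapter 2]{LP}). This means that $(\max\phi-\min\phi)^2\le Cr_d(L)\mathcal D(\phi)$ for all $\phi$. Since $\sum_{y\neq x}\phi_x(y)=0$, we conclude that
\[
\sum_{e\in\mathbb B_L}g_2(e)^2\le d\sum_x\max_y\phi_x(y)^2\le Cr_d(L)\beta^2\E .
\]
The third sum in \eqref{eq:split} is therefore at most $C\beta\sqrt{Nr_d(L)\E}$ in absolute value. As $|\mathbb B_L|\ge N/2$, we obtain $N\beta^2\le Cr_d(L)\E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
We have $\Var_\nu(f)=\nu((f-u)^2)+\Var_\nu(u)$. The first term is at most $\E^{loc}(f)/\la^{rw}(L)$ by \eqref{eq:CLR}, since $\la_1(\La_L)=2\la^{rw}(L)$. The second is at most $\E^*(u)/\la^*(N,\omega)$. So Lemma \ref{lem:two} gives \eqref{eq:lower}.

Under the additional condition, some component of
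\[
\sum_{x\in\La_L}\cos\big(\pi(x_1-\tfrac12)/L\big)\,\xi(\eta_x)
\]
is a nonzero eigenfunction with eigenvalue $\la^{rw}(L)$. For symmetric $u$,
\[
\E^{loc}(u)=\frac{2|\mathbb B_L|}{N-1}\,\E^*(u)\le2d\,\E^*(u).
\]
Hence $\la^{*,loc}\le\min\{\la^{rw},2d\la^{sym}\}$. Since $\la^{rw}\le1$, Lemma \ref{lem:sym} gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
The assertions on smooth triplets and on interior densities follow from Theorem \ref{thm:compare}, together with Theorems \ref{thm:main} and \ref{thm:limit}.

In the singular case, take $\omega$, $\mathcal A$ and $p$ as in Subsection \ref{sec:main}. It suffices to consider large $L$. For $d\neq2$ the bound follows from \eqref{eq:upper}. For $d=2$, let $\Delta(\eta)$ be the least $\ell^1$-distance between two occupied sites, and put
\[
f=1_{\mathcal A}\,\psi(\Delta),\qquad\psi(r)=\min\Big\{1,\frac{2\log r}{\log L}\Big\}.
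\]
Given $\mathcal A$, the occupied sites form a uniform random set of size $p$, so $\nu(\Delta=r\,|\,\mathcal A)\le Cr/L^2$. In particular, $f=1$ on at least half of $\mathcal A$ for large $L$. Since $f=0$ on $\mathcal A^c$, we get $\Var_\nu(f)\ge\nu(\mathcal A)/4$.

Consider a collision on a bond $e$, starting from a configuration in $\mathcal A$. If both ends of $e$ are occupied, then $f$ vanishes before and after the collision. If neither is occupied, $f$ does not change. If exactly one is occupied, the configuration stays in $\mathcal A$ and $\Delta$ changes by at most one. There are at most $4p$ bonds of the last kind. Using reversibility for the collisions which enter $\mathcal A$, we find
\[
\E^{loc}(f)\le C\nu(\mathcal A)\sum_{1\le r\le\sqrt L+1}\frac r{L^2}\cdot\frac1{r^2(\log L)^2}\le\frac{C\nu(\mathcal A)}{L^2\log L}.\qedhere
\]
\end{proof}

Finally, we consider other collision rules for finite $X$. Let $\mathcal L_0$ be a Markov generator on $X^2$ which conserves $\xi(\eta_1)+\xi(\eta_2)$, is reversible for $\mu^2$, and is irreducible on each $\Omega_{2,\omega}$. Replace $D_b$ by $\mathcal L_0$ acting on the pair $b$, ordered in any fixed way. Denote the resulting gaps by $\la(N,\omega)$ and $\la^{loc}(L,\omega)$.

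\begin{theorem}\label{thm:general}
Let $X$ be finite, $(X,\xi,\mu)$ irreducible and $\mathcal L_0$ as above. For each $d\ge2$, the following are equivalent:
\begin{enumerate}
\item[(a)] the triplet is smooth;
\item[(b)] $\inf_{N,\omega}\la(N,\omega)>0$;
\item[(c)] $\inf_{L,\omega}L^2\la^{loc}(L,\omega)>0$.
\end{enumerate}
For every $d\ge1$, and without (a), the bounds (b) and (c) hold when the density $\omega/N$, respectively $\omega/L^d$, is restricted to a compact subset of $P^\circ$.
\end{theorem}
\begin{proof}
There are finitely many sets $\Omega_{2,\omega}$, so $c(-D)\le-\mathcal L_0\le C(-D)$ as quadratic forms. As in \cite[Theorem 2.2]{S}, the gaps $\la$ and $\la^{loc}$ are then comparable with $\la^*$ and $\la^{*,loc}$. Apply Theorems \ref{thm:main}--\ref{thm:lattice}, using compactness for the last assertion.
\end{proof}

\section{Examples}

In all the examples $\mu$ is an arbitrary measure with full support.

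\subsection{Generalized exclusion with several species}\label{ex:gen}
Let $K\ge1$, $X=\{a\in\Z_{\ge0}^m;\ \sum_ja_j\le K\}$ and $\xi(a)=a$. Regard a site as $K$ slots, each empty or holding one particle. Exchanging the contents of two slots is a collision, so the triplet is irreducible. The polytope is a dilated standard simplex, and the atoms at each vertex are its $m$ primitive edge vectors. The triplet is smooth, so the gap is uniform for any number of species and any $\mu$.

The three-site condition can fail here. Take $m=1$, $K=3$ and $N=\omega=3$. The configurations of types $(3,0,0)$ and $(1,1,1)$ communicate only through those of type $(2,1,0)$. Hence $\la^*(3)\to0$ as $\mu(2)\to0$ with the ratios of the other weights fixed.

\subsection{Broadwell models}
Let $m\ge2$, let $X$ consist of the $2m$ velocities $\pm e_1,\dots,\pm e_m$, and let $\xi(a)=a$ be the momentum. (The lattice generated by the differences is to be identified with $\Z^m$.) Given $N$ and $\omega$, a configuration is determined up to order by the numbers of pairs $\{e_j,-e_j\}$ which it contains, and the sum of these numbers is fixed. A collision can turn such a pair into any other, so the triplet is irreducible.

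The atoms at the vertex $e_1$ are the $2m-2$ vectors $\pm e_j-e_1$ with $j\ge2$. Thus the planar model has a uniform gap, whereas $\la^*(N)=O(1/N)$ for $m\ge3$.

\subsection{Lattice gas with energy}\label{ex:energy}
Let $K\ge3$, $X=\{0,1,\dots,K\}$ and $\xi(a)=(1_{\{a>0\}},a)$. A site is empty or holds one particle with energy $a$. We refer to \cite{DCS} for background and for a gap estimate for a version of this model. At the vertex $0$ there are $K>2$ atoms, so the triplet is singular.

Suppose there are $p\ge2$ particles. A collision with an empty site only permutes the sites. On symmetric functions, the dynamics is therefore that of Subsection \ref{ex:gen} with one species, capacity $K-1$ and $p$ sites, slowed down by the factor $p/N$. So $\la^{sym}\ge cp/N$. For $p\le1$ all symmetric functions are constant. Hence the triplet is irreducible and $\la^*(N)\ge c/N$. By Theorems \ref{thm:main}, \ref{thm:lattice} and \ref{thm:compare}, up to constant factors,
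\[
\la^*(N)\asymp\frac1N,\qquad
\la^{*,loc}(L)\asymp
\begin{cases}
L^{-2}&(d=1),\\
(L^2\log L)^{-1}&(d=2),\\
L^{-d}&(d\ge3).
\end{cases}
\]
Thus the singular bounds in Theorems \ref{thm:main} and \ref{thm:lattice} are attained, and $r_d(L)$ in \eqref{eq:lower} cannot be replaced by a quantity of smaller order. This example also shows that the equivalence in Theorem \ref{thm:lattice} fails for $d=1$.

\subsection{Slower singular models}\label{ex:slow}
Fix $\ell\ge2$, and let
\[
X=\{i\ell+j(\ell+1);\ i,j\in\Z_{\ge0},\ i+j\le\ell+1\},\qquad\xi(a)=a .
\]
Regard a site as a bag of $\ell+1$ tokens with values in $\{0,\ell,\ell+1\}$. Collisions can exchange tokens between bags. Inside one bag, $\ell+1$ tokens of value $\ell$ represent the same state as $\ell$ tokens of value $\ell+1$ and one of value $0$. Two collections of tokens with the same size and sum differ by repeated use of this relation, so the triplet is irreducible.

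Take $\omega=\ell(\ell+1)$. Let $\mathcal A$ be the set of configurations in which all values are multiples of $\ell+1$ and at least two are nonzero. For $j<\ell$, the number $j(\ell+1)$ has only one representation as a sum of $\ell$'s and $(\ell+1)$'s. So the process can leave $\mathcal A$ only when exactly two sites are nonzero and these two collide.

A given multiset of $p$ nonzero values has $\mu^N$-measure of order $N^p\mu(0)^N$. The largest possible $p$ is $\ell$ in $\mathcal A$, and $\ell+1$ in its complement. Hence $\nu(\mathcal A)\to0$ and $\E^*(1_{\mathcal A})\le CN^{1-\ell}\nu(\mathcal A)$. With \eqref{eq:upper}, this gives
\[
\la^*(N)\le CN^{1-\ell},\qquad\la^{*,loc}(L)\le CL^{-d(\ell-1)} .
\]
So no single power of $N$ bounds the gap from below for all singular triplets. For $\ell\ge4$ the gap fails to be uniformly diffusive even for $d=1$.

\begin{remark}
We have not determined the exact order of $\la^*(N)$ for a general singular triplet. By Subsections \ref{ex:energy} and \ref{ex:slow}, some singular triplets have a uniformly diffusive gap for $d=1$ and others do not, and we have no criterion that separates them.
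\end{remark}

\end{document}
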